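# LQR Backups for Model Predictive Shielding: The Optimal Disturbance Exponent Is 5/4

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Statistical model predictive shielding needs an LQR that holds the robot near an equilibrium forever, and it checks this using Taylor's theorem and an invariant ball. We determine how much disturbance this design gives up. We model the dynamics as a known linear system plus an unknown term of norm at most $\omega+\|(x,u)\|^2$, and safety as staying in a Euclidean ball of states and inputs. Let $\omega_*\le 1$ be the largest $\omega$ that any backup policy tolerates in this model. The following statements hold up to factors polylogarithmic in $1/\omega_*$. In the worst case, the ball test certifies only $\omega_*^2$, even in the best basis. Yet the same LQR has an invariant ellipsoid at level $\omega_*^{5/4}$, in every dimension. The exponent $5/4$ is optimal in two senses. No policy with an invariant ellipsoid improves it, already with two states. No linear policy improves it, with an invariant set of any shape, when the dimension may grow. For remainders of order $p\ge2$, the optimal exponent is $(3p-1)/(2p)$.**

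## I. Introduction

A shield lets a learned policy act as long as a backup policy could still keep the robot safe. In statistical model predictive shielding (SMPS), due to Bastani, Li, and Xu [1], the backup has two stages. A recovery policy steers toward an equilibrium, and this stage is checked by sampling. A linear-quadratic regulator (LQR) then holds the robot there forever, and this stage is checked analytically.

The second check decides whether the shield can be used at all. If the disturbances are too large to pass it, the certified invariant set is empty and no state is recoverable. The check in [1, Section V] makes three choices. The policy is linear, its costs are identity matrices, and its invariant set is a ball, possibly after a change of basis. The linearization error is bounded by Taylor's theorem and added to the disturbance.

We ask what these choices cost. The benchmark is the largest disturbance level $\omega_*$ that any policy can tolerate, knowing only the linearization and the Taylor bound. We use units in which the coefficient of the Taylor bound is one. Then $\omega_*\le1$, so a larger exponent of $\omega_*$ is a weaker guarantee.

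*a) Contributions:* For a quadratic remainder and a Euclidean safe region, we find the worst-case disturbance level of each class of backups, up to logarithmic factors.

| Policy | Invariant set | Worst-case level | Attained with |
|---|---|---|---|
| Any linear gain | Ball test, any basis | $\omega_*^{2}$ | Two states |
| Any policy | Any ellipsoid | $\omega_*^{5/4}$ | Two states |
| Any affine policy, with memory and time variation | Any shape | $\omega_*^{5/4}$ | Growing dimension |

The identity-cost LQR achieves all three levels on every system, with constants independent of the dimensions (Theorem IV.1). Theorem V.1 gives the matching examples. Thus the certificate of [1] can be improved polynomially without changing its controller. Retuning the costs cannot improve the worst-case exponent further. That requires giving up both linear policies and ellipsoids.

The loss also occurs with random disturbances. Theorem V.4 gives a quadratic system with additive i.i.d. noise on which the LQR diverges almost surely, while a nonlinear backup withstands polynomially larger noise.

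*b) Example:* Consider an unstable mode whose actuator has strength $1/g$. The quadratic remainder overwhelms this actuator once $\|(x,u)\|$ exceeds $1/g$. Now add about $g$ slightly unstable oscillators that share one complex input. Under disturbances of size $\omega$, every linear policy can be forced to produce an input spike of size about $g^{3/2}\omega$. Through the remainder, this spike topples the unstable mode unless $\omega\lesssim g^{-5/2}$. A nonlinear policy spreads the same effort over $g$ steps and tolerates $\omega\approx g^{-2}$.

## II. Background & Related Work

Backup-based safety filters are reviewed in [3], and [4] is a recent variant for learned dynamics. The predecessor of SMPS estimated its terminal set heuristically [2]. Invariant ellipsoids around a local linear controller are standard in predictive control [5, 6] and in LQR-trees [7]. These constructions give sufficient conditions for safety. To our knowledge, none comes with a dimension-free guarantee relative to the best nonlinear backup.

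For linear plants, invariant ellipsoids bound the peak-to-peak gain [8], and this bound can be arbitrarily conservative [9]. Nonlinear feedback can strictly outperform linear feedback for that gain [10, 11]. Affine policies can also lose a square-root factor in two-stage robust optimization [12]. In our problem the remainder feeds the response back into the disturbance, and the loss is measured without reference to the dimension.

Static linear state feedback is optimal for the $H_\infty$ norm [13]. The $H_\infty$ norm of the LQR loop is bounded by a polynomial in the Riccati solution in [15], and finite-horizon worst cases for the LQR are studied in [16]. A polynomial loss would change our exponent. We show that the LQR is within a logarithmic factor of the $H_\infty$ optimum.

We borrow three ideas. The first is semidefinite duality between storage functions and covariances [14]. The second is the use of resolvent bounds to obtain nonlinear thresholds, as in hydrodynamic stability [17]. The third is Kashin's representation of a vector by uniformly small coefficients [18], for which we use a theorem of [19].

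## III. Problem Formulation

Norms are Euclidean or operator norms, and $\log$ is base two. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Place the equilibrium at the origin and write $z=(x,u)$. Fix $p\ge2$ and a safe radius $\rho\in(0,1]$. The dynamics are

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad \|d_t\|\le\omega+\|z_t\|^p. \tag{1}$$

Disturbances satisfying this bound are *admissible*.

Under Assumption III.2 of [1], Taylor's theorem gives $\|f(x,u,w)-Ax-Bu\|\le Lw_{\max}+L\|z\|^2$. Multiplying states and inputs by $L$ yields (1) with $p=2$ and $\omega=L^2w_{\max}$. Smooth dynamics that are odd about the equilibrium, such as the cart-pole, have $p=3$.

**Definition III.1.** A *backup* chooses $u_t$ as a Borel function of $x_0,\dots,x_t$. It *tolerates* $\omega$ if every admissible trajectory from $x_0=0$ satisfies $\|z_t\|\le\rho$ for all $t$. The supremum of tolerated levels is $\omega_*$. The supremum over backups in which each $u_t$ is affine in $x_0,\dots,x_t$ is $\omega_{\rm lin}$.

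The first disturbance shows that $\omega_*\le\rho$. If $\|z_t\|>1$, then admissible disturbances can force $\|x_{s+1}\|\ge\|z_s\|^p$ for all $s\ge t$. So for $\rho=1$, tolerance simply means keeping the state in the unit ball.

**Definition III.2.** A set $\mathcal E\ni0$ is *invariant at level $\omega$* for a memoryless policy $\pi$ if, for every $x\in\mathcal E$, we have $\|(x,\pi(x))\|\le\rho$ and every admissible successor lies in $\mathcal E$. The supremum of levels at which some policy has an invariant ellipsoid is $\omega_{\rm ell}$.

Such a set is what Assumption IV.1 of [1] requires near an equilibrium. Any backup that tolerates $\omega$ yields one: take its reachable states, and at each state use the input that it plays after one history leading there.

For a gain $K$, write $A_K=A+BK$ and $C_Kx=(x,Kx)$.

**Definition III.3.** A gain $K$ passes the *ball test* at level $\omega$ if there are an invertible matrix $S$ and $r>0$ such that $\|C_KS^{-1}\|r\le\rho$ and

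$$\|SA_KS^{-1}\|\,r+\|S\|\big(\omega+\|C_KS^{-1}\|^pr^p\big)\le r. \tag{2}$$

The supremum of such levels over all $K$ is $\omega_{\rm ball}$.

This is the argument of [1, Section V] applied to the ball $\|Sx\|\le r$, with the sharp error bound for (1). The constant displayed in their Lemma V.1 differs in two ways. Its factor $n_X^{3/2}$ is unnecessary, and its factor $1+\|K\|$ must be squared when $f$ is nonlinear in $u$.

**Remark III.4.** The benchmark $\omega_*$ concerns backups that work for every remainder allowed by (1). A backup designed for one fully known $f$ may do better.

Throughout, we write

$$\theta=\frac{3p-1}{2p}=1+\frac{p-1}{2p}.$$

Thus $\theta=5/4$ for $p=2$, and $\theta=4/3$ for $p=3$.

## IV. LQR Backup Policy

**Theorem IV.1.** *Let $p\ge2$ and $\rho\in(0,1]$, and let $(A,B)$ be a system of any dimensions with $\omega_*>0$. Then $(A,B)$ is stabilizable, and its identity-cost LQR*

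*(i) has an invariant ellipsoid at a level $\gtrsim\omega_*^{\theta}/\log^4(2/\omega_*)$, and*

*(ii) passes the ball test at a level $\gtrsim\omega_*^2/\log^6(2/\omega_*)$.*

The proof has three steps. We turn an arbitrary backup into a linear gain with a small energy gain, transfer this bound to the LQR, and construct the ellipsoid.

*a) From any backup to an energy bound:* The difficulty is that a nonlinear backup chooses when $\|z_t\|$ is large, and hence when large disturbances are allowed. In Appendix A, we use a randomized disturbance that works against every such choice.

**Lemma IV.2.** *Suppose that some backup tolerates $\omega>0$. Let*

$$\Lambda=\log(2/\omega),\qquad \sigma=\min\{\rho,\omega^{1/p}\},\qquad \gamma=10\sqrt\Lambda\,\sigma/\omega .$$

*There are a gain $K_0$ and a positive definite quadratic form $V_0(x)\le\gamma^2\|x\|^2$ such that, for all $x$ and $d$,*

$$V_0(A_{K_0}x+d)\le V_0(x)-\|C_{K_0}x\|^2+\gamma^2\|d\|^2. \tag{3}$$

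Note that $\Lambda\ge1$ and $\sigma\ge\omega$, so $\gamma\ge1$.

*b) From the energy bound to the LQR:* We prove the next lemma in Appendix B.

**Lemma IV.3.** *If the conclusion of Lemma IV.2 holds for some $\gamma\ge1$, then $(A,B)$ is stabilizable, and the identity-cost LQR gain $K$ satisfies*

$$1\le h:=\sup_{s\in\mathbb C,\,|s|\ge1}\|C_K(sI-A_K)^{-1}\|\le\gamma(5+4\ln\gamma).$$

*c) The ellipsoid:* We use the bounded real lemma [20] in the following form. Suppose that $\tilde A$ has spectral radius below one, and $\|C(sI-\tilde A)^{-1}\tilde B\|<\tilde\gamma$ on $|s|=1$. Then some positive definite quadratic form $V$ satisfies $V(\tilde Ax+\tilde Bd)\le V(x)-\|Cx\|^2+\tilde\gamma^2\|d\|^2$ for all $x,d$.

**Lemma IV.4.** *Let $q=1-1/(2h)$. There is a positive definite quadratic form $V$ such that, for all $x$ and $d$,*

$$V(A_Kx+d)\le q^2\big(V(x)-\|C_Kx\|^2+9h^2\|d\|^2\big). \tag{4}$$

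*For $r=\min\{\rho,(5h)^{-1/(p-1)}\}$, the ellipsoid $\{V\le r^2\}$ is invariant for the LQR at level $\omega'=r/(5h^{3/2})$.*

*Proof:* Since $\|C_Kx\|\ge\|x\|$, we have $\|(s_0I-A_K)^{-1}\|\le h$ for $|s_0|=1$. For $q\le|s|\le1$, put $s_0=s/|s|$ and factor

$$sI-A_K=\big(I+(s-s_0)(s_0I-A_K)^{-1}\big)(s_0I-A_K).$$

The first factor has an inverse of norm at most two. Hence $A_K$ has spectral radius below $q$, and $\|C_K(sI-A_K)^{-1}\|\le2h$ on $|s|=q$. The bounded real lemma with $\tilde A=A_K/q$, $\tilde B=I/q$, and $\tilde\gamma=3h$ gives (4).

Taking $d=0$ in (4) shows that $\|C_Kx\|^2\le V(x)$. So on the ellipsoid, $z=C_Kx$ satisfies $\|z\|\le r\le\rho$. Every disturbance admissible at level $\omega'$ then satisfies

$$9h^2\|d\|^2\le18h^2\omega'^2+18h^2r^{2p-2}\|z\|^2\le r^2/h+\|z\|^2 .$$

Therefore $V(A_Kx+d)\le q^2(1+1/h)r^2\le r^2$. ∎

Inequality (4) is a linear matrix inequality, so the ellipsoid can be computed from $(A,B)$ without knowing $\omega_*$.

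*Proof of Theorem IV.1:* Apply the lemmas with $\omega=\omega_*/2$. Since $\ln\gamma\lesssim\Lambda$, we have

$$h\lesssim\Lambda^{3/2}\sigma/\omega,\qquad \sigma/\omega\le\omega^{-(p-1)/p}. \tag{5}$$

It follows that $(5h)^{-1/(p-1)}\gtrsim\Lambda^{-3/2}\omega^{1/p}$, so $r\gtrsim\Lambda^{-3/2}\sigma$. Hence

$$\omega'\gtrsim\Lambda^{-15/4}\,\omega\,(\omega/\sigma)^{1/2}\ge\Lambda^{-15/4}\omega^\theta ,$$

which proves (i).

For (ii), write $V(x)=\|Sx\|^2$. Setting $d=0$ or $x=0$ in (4) gives

$$\|SA_KS^{-1}\|\le q,\qquad \|C_KS^{-1}\|\le1,\qquad \|S\|\le3h.$$

Thus the ball test holds with radius $\min\{\rho,(12h^2)^{-1/(p-1)}\}$ at level

$$\min\{\rho/(12h^2),\ (12h^2)^{-p/(p-1)}\}.$$

By (5) and $\sigma^2\le\rho$, this level is $\gtrsim\omega^2/\Lambda^6$. ∎

## V. Lower Bounds

**Theorem V.1.** *Let $p\ge2$ and $\rho=1$. There are two families of systems, each with $A$ normal, $\|A\|=2$, $\|B\|\le1$, and $0<\omega_*\to0$, with the following properties.*

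*(i) The first has two states and one input, and satisfies $\omega_{\rm ball}\lesssim\omega_*^2$ and $\omega_{\rm ell}\lesssim\omega_*^\theta$.*

*(ii) The second has three inputs and growing state dimension, and satisfies $\omega_{\rm lin}\lesssim\omega_*^\theta\log^2(2/\omega_*)$.*

Both families are indexed by $g\ge2$. Put $p'=p/(p-1)\in(1,2]$ and $\eta=g^{-1/(p-1)}$. Then

$$\eta^p=\eta/g=g^{-p'},\qquad (\eta^p)^\theta=\eta^p/\sqrt g .$$

Considering $\tau\le\eta$ and $\tau\ge\eta$ separately gives

$$\tau/g-\tau^p\le g^{-p'}\qquad(\tau\ge0). \tag{6}$$

*a) A weak actuator:* Both families contain a scalar state $y$ and a scalar input $v$ with dynamics

$$y_{t+1}=2y_t+v_t/g+d^y_t. \tag{7}$$

**Lemma V.2.** *Consider any system containing (7).*

*(i) If $|y_t|>\eta^p$ or $\|z_t\|>\eta$ at some time, then admissible disturbances can drive $|y|$ to infinity, whatever the later inputs. In particular, $\omega_*\le\eta^p$.*

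*(ii) Let $D\ge1$. Suppose that a backup started at the origin has $\|z_t\|\le Dg\beta$ whenever all earlier disturbances have norm at most $\beta$, for every $\beta>0$. Then it tolerates $(2Dg)^{-p'}\ge\eta^p/(4D^2)$.*

*Proof:* For (i), spend the whole disturbance on $y$, with the sign of $2y_t+v_t/g$. By (6),

$$|y_{t+1}|\ge|2y_t+v_t/g|+\|z_t\|^p\ge\max\{\|z_t\|^p,\ 2|y_t|-\eta^p\}.$$

So $\|z_t\|>\eta$ gives $|y_{t+1}|>\eta^p$. From then on, the excess $|y|-\eta^p$ at least doubles at each step. The first disturbance can make $|y_1|\ge\omega$, so $\omega_*\le\eta^p$.

For (ii), let $\omega=(2Dg)^{-p'}$. If all earlier disturbances have norm at most $2\omega$, then $\|z_t\|\le2Dg\omega=\omega^{1/p}\le1$. Hence $\|d_t\|\le2\omega$ as well, and the claim follows by induction. ∎

*b) Balls and ellipsoids:* Add one uncontrolled slow mode to (7):

$$A=\begin{pmatrix}2&0\\0&1-1/g\end{pmatrix},\qquad B=\begin{pmatrix}1/g\\0\end{pmatrix}.$$

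*Proof of Theorem V.1(i):* Use $v=-2gy$. Disturbances of norm at most $\beta$ give $|y|\le\beta$ and $|v|\le2g\beta$, and keep the slow mode within $g\beta$. Thus Lemma V.2 applies with $D=3$, and $\eta^p/36\le\omega_*\le\eta^p$.

Suppose that $K=(k_1,k_2)$ passes the ball test at a level $\omega>0$. The eigenvalues of $A_K$ are $2+k_1/g$ and $1-1/g$. Therefore $\alpha=\|SA_KS^{-1}\|$ lies in $[1-1/g,1)$, and $\|C_K\|\ge|k_1|>g$. Put $\tau=\|C_KS^{-1}\|r$. Multiplying (2) by $\|C_KS^{-1}\|$ gives

$$\tau/g\ge(1-\alpha)\tau\ge\|C_K\|(\omega+\tau^p)\ge g(\omega+\tau^p).$$

By (6) with $g^2$ in place of $g$, we get $\omega\le g^{-2p'}\lesssim\omega_*^2$.

Next, let $\mathcal E$ be an ellipse that is invariant for some policy at a level $\omega>0$. Draw $y$ horizontally. By Lemma V.2, $\mathcal E$ lies in the strip $|y|\le\eta^p$. Let its center have height $c$, and let its top point have height $c+b$. Since (1) is symmetric under $z\mapsto-z$, we may assume that $c\le0$.

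Whatever input is used at the top point, its undisturbed successor has height

$$(1-1/g)(c+b)\ge c+(1-1/g)b .$$

At this height, $\mathcal E$ must contain a horizontal segment of half-length $\omega$. The horizontal chord through the center has half-length at most $\eta^p$. Hence

$$\omega\le\eta^p\sqrt{1-(1-1/g)^2}\le\sqrt2\,\eta^p/\sqrt g\lesssim\omega_*^\theta .\qquad∎$$

*c) Linear policies:* Let $g$ be a large even integer. We apply Theorem 3(1) of [19] to the characters of $\mathbb Z/g\mathbb Z$. It gives a set $J\subseteq\{0,\dots,g-1\}$ of size $m\ge g/2$ such that

$$\|c\|\le\frac\kappa g\sum_{j=0}^{g-1}\Big|\sum_{k\in J}c_ke^{2\pi ijk/g}\Big|\qquad(c\in\mathbb C^J), \tag{8}$$

where $1\le\kappa\lesssim\sqrt{\log g}\,(\log\log g)^{5/2}$.

Let $U=\operatorname{diag}(e^{2\pi ik/g})_{k\in J}$ and $a=2^{1/g}$, and let $\mathbf 1$ be the all-ones vector. The second family consists of (7) and the oscillators

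$$\xi_{t+1}=aU\xi_t+g^{-1}\mathbf 1\,\nu_t+d^\xi_t,\qquad \xi_t\in\mathbb C^m,\quad \nu_t\in\mathbb C. \tag{9}$$

Identifying $\mathbb C$ with $\mathbb R^2$ gives $2m+1$ states and three inputs. The matrix $A$ is normal with $\|A\|=2$, and $\|B\|=\sqrt m/g\le1$. We prove the following in Appendix C.

**Lemma V.3.** *Start this system at the origin.*

*(i) Some backup satisfies the hypothesis of Lemma V.2(ii) with $D=21\kappa$.*

*(ii) Suppose that an affine backup keeps $z_t$ uniformly bounded over all disturbance sequences with $\|d_t\|\le\omega$, where $\omega>0$. Then one such sequence produces $|\nu_t|>g\sqrt m\,\omega/3$ at some time.*

*Proof of Theorem V.1(ii):* By Lemmas V.2 and V.3(i), $\eta^p/(42\kappa)^2\le\omega_*\le\eta^p\le1/g$. An affine backup that tolerates $\omega$ must keep $|\nu_t|\le\eta$, by Lemma V.2(i). Lemma V.3(ii) then gives

$$\omega\le\frac{3\eta}{g\sqrt m}\lesssim\frac{\eta^p}{\sqrt g}=(\eta^p)^\theta\lesssim\kappa^3\omega_*^\theta,$$

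where we used $\theta\le3/2$. Finally, $\kappa^3\lesssim\log^2g\le\log^2(2/\omega_*)$. ∎

*d) Random additive noise:* For $p=2$, the failure of the LQR occurs for one fixed system satisfying the assumptions of [1]. Take $(A,B)$ from the second family with $g\ge200$. Let $e_y$ be the unit vector of the coordinate $y$, and define

$$f(x,u,w)=Ax+Bu+(v^2+|\nu|^2)\,e_y+w .$$

The noise $w$ is i.i.d. and uniform on the ball of radius $w_{\max}$. On $\|z\|\le1$, the map $f$ and its derivatives have Lipschitz constants independent of $g$.

**Theorem V.4.** *If $w_{\max}\le(42\kappa g)^{-2}$, some backup started at the origin keeps $\|z_t\|\le1$ forever, for every noise sequence. If $w_{\max}=10g^{-2}m^{-1/2}\le15g^{-5/2}$, the identity-cost LQR diverges almost surely from every initial state.*

The proof is in Appendix D. For large $g$, the second noise level is smaller than the first by a factor $g^{1/2-o(1)}$. At that level, no analysis can give the LQR a nonempty bounded invariant set.

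## VI. Conclusion

Under a quadratic Taylor bound and a Euclidean safe region, the terminal certificate of SMPS can be improved from $\omega_*^2$ to $\omega_*^{5/4}$, up to logarithms. Neither linear policies nor ellipsoids can go further in the worst case. The identity-cost LQR already attains the best exponent, so the avoidable loss lies in the ball test. We have not optimized the logarithmic factors, and our lower bound for linear policies uses a growing dimension.

## References

[1] O. Bastani, S. Li, and A. Xu. Safe reinforcement learning via statistical model predictive shielding. In *RSS*, 2021.

[2] S. Li and O. Bastani. Robust model predictive shielding for safe reinforcement learning with stochastic dynamics. In *ICRA*, 2020.

[3] T. Kim, A. D. Menon, A. Trivedi, and D. Panagou. Backup-based safety filters: A comparative review of backup CBF, model predictive shielding, and gatekeeper. arXiv:2604.02401, 2026.

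[4] A. W. Goodall and F. Belardinelli. Safe reinforcement learning via recovery-based shielding with Gaussian process dynamics models. arXiv:2602.12444, 2026.

[5] H. Michalska and D. Q. Mayne. Robust receding horizon control of constrained nonlinear systems. *IEEE Trans. Automatic Control*, 1993.

[6] H. Chen and F. Allgöwer. A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability. *Automatica*, 1998.

[7] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts. LQR-trees: Feedback motion planning via sums-of-squares verification. *Int. J. Robotics Research*, 2010.

[8] J. Abedor, K. Nagpal, and K. Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. *Int. J. Robust and Nonlinear Control*, 1996.

[9] S. R. Venkatesh and M. A. Dahleh. Does star norm capture $\ell_1$ norm? In *ACC*, 1995.

[10] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automatic Control*, 1995.

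[11] J. S. Shamma. Optimization of the $\ell^\infty$-induced norm under full state feedback. *IEEE Trans. Automatic Control*, 1996.

[12] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 2012.

[13] P. P. Khargonekar, I. R. Petersen, and M. A. Rotea. $H_\infty$-optimal control with state-feedback. *IEEE Trans. Automatic Control*, 1988.

[14] V. Balakrishnan and L. Vandenberghe. Semidefinite programming duality and linear time-invariant systems. *IEEE Trans. Automatic Control*, 2003.

[15] M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

[16] A. Couthures, G. Bianchin, and J. M. Hendrickx. Worst-case finite-horizon analysis of perturbed LQR via performance estimation problem. arXiv:2610.29910, 2026.

[17] G. Kreiss, A. Lundbladh, and D. S. Henningson. Bounds for threshold amplitudes in subcritical shear flows. *J. Fluid Mechanics*, 1994.

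[18] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Information Theory*, 2010.

[19] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoamericana*, 2008. arXiv:0801.3556.

[20] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust and Nonlinear Control*, 1994.

## Appendix A: Proof of Lemma IV.2

We begin with a Gaussian estimate.

**Lemma A.1.** *Let $(e,\lambda)$ be centered and jointly Gaussian, with $\mathbb E\|\lambda\|^2=1$ and $\mathbb E\|e\|^2=s^2$. Then $\mathbb E\|\lambda\|\ge1/2$, and for every $\delta>0$,*

$$\mathbb P(\|\lambda\|\le\delta)\le2\delta,\qquad \mathbb E\big[\|e\|^2\,;\ \|\lambda\|\le\delta\big]\le2\delta s^2 .$$

*Proof:* Hölder's inequality and $\mathbb E\|\lambda\|^4\le3$ give $\mathbb E\|\lambda\|\ge3^{-1/2}$.

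Write $e=M_1N$ and $\lambda=M_2N$, where $N$ is standard Gaussian. The weight $\phi=\exp(-\|\lambda\|^2/(2\delta^2))$ satisfies

$$\mathbb E\phi=\det(I+M_2^\top M_2/\delta^2)^{-1/2}\le(1+\delta^{-2})^{-1/2}\le\delta .$$

Under the law tilted by $\phi$, the vector $N$ is centered Gaussian with covariance at most $I$. Hence $\mathbb E[\|e\|^2\phi]\le s^2\delta$. The indicator of $\|\lambda\|\le\delta$ is at most $2\phi$, which gives both bounds. ∎

The next lemma is the only place where we use the given backup.

**Lemma A.2.** *Under the hypothesis of Lemma IV.2, let $(\lambda,\mu)$ be centered and jointly Gaussian, with $\operatorname{Cov}\mu\preceq\operatorname{Cov}\lambda$. Put $e=(\lambda-A^\top\mu,\,-B^\top\mu)$. Then $\mathbb E\|\lambda\|^2\le\gamma^2\,\mathbb E\|e\|^2$.*

*Proof:* Normalize $\mathbb E\|\lambda\|^2=1$, and put $s^2=\mathbb E\|e\|^2$. We must show that $\gamma s\ge1$, so we may assume that $s\le1$.

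Construct a stationary Gaussian process as follows. Draw $\lambda_0$ from the law of $\lambda$. Given $\lambda_t$, draw $\mu_t$ from the conditional law of $\mu$. Then set $\lambda_{t+1}=\mu_t+\varepsilon_t$, where $\varepsilon_t$ is a fresh centered Gaussian with covariance $\operatorname{Cov}\lambda-\operatorname{Cov}\mu$. Define $e_t$ from $(\lambda_t,\mu_t)$.

Run the backup against the admissible disturbances

$$d_t=(\omega+\|z_t\|^p)\,\lambda_{t+1}/\|\lambda_{t+1}\| .$$

By causality, $z_t$ is independent of $\varepsilon_t$. Therefore

$$\mathbb E\langle\lambda_{t+1},x_{t+1}\rangle-\mathbb E\langle\lambda_t,x_t\rangle=\mathbb E\big[\|\lambda_{t+1}\|(\omega+\|z_t\|^p)-\langle e_t,z_t\rangle\big]. \tag{10}$$

Let $b=(\omega/2)^{1/p}$. Since $p\ge2$, we have $\omega+\tau^p\ge\omega/2+b^{p-2}\tau^2$ for all $\tau\ge0$. Also $\|z_t\|\le\rho$. So by Lemma A.1 and stationarity, the right side of (10) is at least $\omega/4-\Psi$, where

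$$\Psi=\mathbb E\min\Big\{\rho\|e_0\|,\ \frac{\|e_0\|^2}{4b^{p-2}\|\lambda_1\|}\Big\}.$$

The partial sums of the left side of (10) are bounded by $\rho$. Hence $\Psi\ge\omega/4$.

Using the first term of the minimum gives $\rho s\ge\omega/4$.

For a second bound, split according to $\|\lambda_1\|$. By Lemma A.1 and Cauchy–Schwarz, the event $\|\lambda_1\|\le\omega/16$ contributes at most $\rho s\omega/8\le\omega/8$ to $\Psi$. The interval $(\omega/16,1]$ is covered by at most $5\Lambda$ intervals $(2^{-j-1},2^{-j}]$. By Lemma A.1, each contributes at most $4s^2$ to the expectation of $\|e_0\|^2/\|\lambda_1\|$. The event $\|\lambda_1\|>1$ contributes at most $s^2$ to that expectation. Thus

$$\frac\omega8\le\frac{21\Lambda s^2}{4b^{p-2}},\qquad\text{so}\qquad \frac1s\le\frac{2\sqrt{21\Lambda}\;b}{\omega}\le\frac{10\sqrt\Lambda\,\omega^{1/p}}{\omega}.$$

The two bounds together give $1/s\le\gamma$. ∎

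*Proof of Lemma IV.2:* Let $W\succeq0$ denote the covariance of $(\lambda,\mu)$. The quantity $\mathbb E\|e\|^2-\gamma^{-2}\mathbb E\|\lambda\|^2$ is linear in $W$. By Lemma A.2, its minimum subject to $W_{11}-W_{22}\succeq0$ is zero.

This semidefinite program is strictly feasible at $W=\operatorname{diag}(2I,I)$, so it has a Lagrange multiplier $Y\succeq0$. Put $Z=Y+\gamma^{-2}I$. Evaluating the Lagrangian at rank-one $W$ gives, for all vectors $\lambda$ and $\mu$,

$$\lambda^\top Z\lambda\le\|\mathcal T(\lambda,\mu)\|^2,\qquad \mathcal T(\lambda,\mu):=(\lambda-A^\top\mu,\ -B^\top\mu,\ Y^{1/2}\mu).$$

Define $V_0(x)=x^\top Z^{-1}x\le\gamma^2\|x\|^2$. Then $|\langle\lambda,x\rangle|\le V_0(x)^{1/2}\|\mathcal T(\lambda,\mu)\|$. By the Riesz representation theorem, there is a unique $(x',u,\psi)$ in the range of $\mathcal T$ with

$$\langle\lambda,x\rangle=\langle(x',u,\psi),\mathcal T(\lambda,\mu)\rangle\quad\text{for all }\lambda,\mu .$$

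It depends linearly on $x$, and its squared norm is at most $V_0(x)$. Write $u=K_0x$. Comparing coefficients gives $x'=x$ and $A_{K_0}x=Y^{1/2}\psi$.

The matrix $M=[\,Y^{1/2}\ \ \gamma^{-1}I\,]$ satisfies $MM^\top=Z$, so $M^\top Z^{-1}M\preceq I$. Since $A_{K_0}x+d=M(\psi,\gamma d)$, we obtain

$$V_0(A_{K_0}x+d)\le\|\psi\|^2+\gamma^2\|d\|^2\le V_0(x)-\|C_{K_0}x\|^2+\gamma^2\|d\|^2 .\qquad∎$$

## Appendix B: Proof of Lemma IV.3

Write $A_0=A_{K_0}$. By (3), $V_0(A_0x)\le(1-\gamma^{-2})V_0(x)$, so $K_0$ is stabilizing. Let $P$ be the stabilizing solution of the identity-cost Riccati equation. Put $R=I+B^\top PB$ and $K=-R^{-1}B^\top PA$. Define

$$F(\zeta)=\sum_{k\ge0}C_{K_0}A_0^k\zeta^k,\qquad G(\zeta)=\sum_{k\ge0}C_KA_K^k\zeta^k .$$

We write $\|\cdot\|_\infty$ for the supremum on the unit circle, and $\|\cdot\|_2$ for the $\ell_2$ norm of the coefficients. Summing (3) along trajectories gives $\|F\|_\infty\le\gamma$ and $\|Fx\|_2^2\le V_0(x)$. By the maximum principle, $h=\|G\|_\infty\ge\|C_K\|\ge1$.

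Completing the square in the Riccati equation gives

$$\|z\|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|R^{1/2}(u-Kx)\|^2. \tag{11}$$

Run the undisturbed system from $x$ with $u_t=Kx_t+R^{-1/2}v_t$, where $(v_t)$ is square summable. The generating function of $(z_t)$ is $Gx+\Theta v$, where

$$\Theta(\zeta)=\begin{pmatrix}0\\R^{-1/2}\end{pmatrix}+\zeta\,G(\zeta)BR^{-1/2}.$$

Summing (11) yields

$$\|Gx+\Theta v\|_2^2=x^\top Px+\|v\|_2^2. \tag{12}$$

Taking $x=0$ shows that $\Theta^*\Theta=I$ on the unit circle. Also, (12) has no cross term, so $Gx$ is orthogonal to every $\Theta v$. Hence all Fourier coefficients of $\Theta^*G$ with nonnegative index vanish.

The trajectories of $K_0$ have the form above. Explicitly,

$$F=G+\Theta H,\qquad H(\zeta)=\sum_{k\ge0}H_k\zeta^k,\qquad H_k=R^{1/2}(K_0-K)A_0^k .$$

So for $k\ge0$, the matrix $H_k$ is the $k$th Fourier coefficient of $\Theta^*F$, a function bounded by $\gamma$.

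It follows that $\sum_{k<M}H_k\zeta^k$ is the convolution of $\Theta^*F$ with the Dirichlet kernel $\sum_{k<M}e^{ik\varphi}$. The mean absolute value of this kernel is at most

$$\frac1\pi\int_0^\pi\min\{M,\pi/\varphi\}\,d\varphi=1+\ln M .$$

Thus the first $M$ terms of $H$ contribute at most $\gamma(1+\ln M)$ to $\|H\|_\infty$.

For the remaining terms, (12) gives $\|Hx\|_2\le\|Fx\|_2$. Therefore

$$\|H_kx\|^2\le\|HA_0^kx\|_2^2\le V_0(A_0^kx)\le\gamma^2(1-\gamma^{-2})^k\|x\|^2 .$$

With $M=\lceil4\gamma^4\rceil$, we get $\sum_{k\ge M}\|H_k\|\le2\gamma^3e^{-2\gamma^2}\le\gamma$. Finally,

$$h\le\|F\|_\infty+\|H\|_\infty\le\gamma(3+\ln M)\le\gamma(5+4\ln\gamma).\qquad∎$$

## Appendix C: Proof of Lemma V.3

*Part (i).* Define $T:\mathbb C^g\to\mathbb C^m$ by

$$T\tau=\frac1g\sum_{j=0}^{g-1}\tau_jU^j\mathbf 1 .$$

Bessel's inequality gives $\|T\tau\|\le\max_j|\tau_j|$. By (8), the image of $\{\max_j|\tau_j|\le1\}$ has support function at least $\|c\|/\kappa$ in every direction $c$. So this convex set contains the ball of radius $1/\kappa$. Every $c$ therefore has a representation $c=T\tau$ with $\max_j|\tau_j|\le\kappa\|c\|$. Choosing the one of least Euclidean norm makes $\tau$ a Borel function of $c$.

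The backup uses $v=-2gy$, and controls the oscillators in epochs of $g$ steps. Index an epoch by $0,\dots,g-1$. At its start, represent $-2\xi_0=T\tau$ as above, and play $\nu_{g-1-j}=a^{-j}\tau_j$ for $0\le j<g$. Since $(aU)^g=2I$, these inputs exactly cancel the contribution of $\xi_0$ at the end of the epoch.

Suppose that all disturbances so far have norm at most $\beta$. The state at the start of an epoch then comes only from the disturbances of the previous epoch, so its norm is at most $2g\beta$. Hence $|\nu_t|\le4\kappa g\beta$.

Within an epoch, $\xi_t$ has three contributions. The initial state contributes at most $4g\beta$, and the disturbances contribute at most $2g\beta$. The inputs contribute $T\tau'$ for some $\tau'$ with $\max_j|\tau_j'|\le8\kappa g\beta$. Thus $\|\xi_t\|\le14\kappa g\beta$. Since $\|(y_t,v_t)\|\le3g\beta$, we conclude that $\|z_t\|\le21\kappa g\beta$.

*Part (ii).* For $c\in\mathbb C^m$ with $\|c\|\le1$, apply

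$$d^\xi_t=\frac\omega2(aU)^{t+1}c\qquad(0\le t<g),$$

and set all other disturbances to zero. These disturbances have norm at most $\omega$. Since the backup is affine, its oscillator input has the form $\nu_t=\nu_t^0+\Phi_tc$, where $\Phi_t:\mathbb C^m\to\mathbb C$ is real-linear. By hypothesis, $\phi=\sup_t\|\Phi_t\|$ is finite.

Subtract the trajectory for $c=0$, multiply the difference of the oscillator states by $(aU)^{-t}$, and let $t\to\infty$. The difference is bounded and $a>1$, so (9) gives

$$\frac{\omega g}2\,I=-\frac1g\sum_{t\ge0}(aU)^{-t-1}\mathbf 1\,\Phi_t$$

as an identity of operators on $\mathbb R^{2m}$.

The $t$th summand has rank at most two and norm at most $a^{-t-1}\sqrt m\,\phi$. Also $\sum_{t\ge0}a^{-t-1}=1/(a-1)\le g/\ln2$. Taking traces,

$$\omega gm\le\frac{2\sqrt m\,\phi}{\ln2},\qquad\text{so}\qquad\phi>\frac{g\sqrt m\,\omega}3 .$$

Choose $t$ and $c$ with $|\Phi_tc|>g\sqrt m\,\omega/3$. One of $c$ and $-c$ gives $|\nu_t|\ge|\Phi_tc|$. ∎

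## Appendix D: Proof of Theorem V.4

Since $v^2+|\nu|^2\le\|z\|^2$, the system is an instance of (1) with $\omega=w_{\max}$. The first claim follows from Lemmas V.2(ii) and V.3(i).

For the second claim, the matrices and costs are block diagonal, so the LQR is too. It uses $v=-ky$, where stability forces $g<k<3g$. The oscillators form a stable linear loop driven only by the noise. Their state therefore stays in a bounded set determined by the initial state.

By Lemma V.3(ii), some finite noise sequence takes this loop from the origin to $|\nu|>10/(3g)$. Precede this sequence by enough zeros to make the effect of any state in the bounded set negligible. All noise sequences in a small neighborhood of the result then produce $|\nu|>3/g$, from every state in that set. This neighborhood has positive probability. By independence across disjoint time windows, $|\nu_t|>3/g$ occurs almost surely.

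Since $m\ge100$, we have $w_{\max}\le g^{-2}$. Together with $|2-k/g|<1$, this gives

$$y_{t+1}\ge g^2y_t^2-|y_t|+|\nu_t|^2-g^{-2}.$$

We always have $g^2y^2-|y|\ge-g^{-2}$. So $|\nu_t|>3/g$ implies $y_{t+1}\ge7g^{-2}$. Whenever $y_t\ge7g^{-2}$, the same inequality gives $y_{t+1}\ge5y_t$. Hence $y_t\to\infty$ almost surely. ∎
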